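# Optimal Reduction of Regular Scenario Trees by a Parity Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heitsch and Römisch determined the minimal Kantorovich distance between a regular binary or ternary tree with $N$ equally likely scenarios and its reductions to $n\ge N/4$ or $n\ge 2N/9$ scenarios, respectively. Their formulas concern the maximum norm and assume that a smallest branching step is followed by two steps at most twice as large. We prove both formulas, under the same assumptions, by one short argument. Scenarios are written as words, a parity test on three digits decides which are kept, and every other word becomes a kept word by one swap or one change of a digit. The argument extends to any branching degree if the increments are equally spaced. Short proofs of the redistribution rule and of the correctness of fast forward selection are included.

## 1 Introduction

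Consider a convex stochastic program

$$\min\Big\{\int_\Omega f_0(\omega,x)\,P(d\omega):x\in X\Big\}$$

whose distribution $P$ consists of scenarios $\omega_1,\dots,\omega_N$ with probabilities $p_1,\dots,p_N$. When $N$ is large, one deletes the scenarios in an index set $J$ and assigns new probabilities $q_j$, $j\notin J$, to the others. Dupačová, Gröwe-Kuska and Römisch [1] showed that stability estimates for the program lead to measuring the error by the Kantorovich functional

$$D(J;q):=\min\Big\{\sum_{k=1}^N\sum_{j\notin J}c_{kj}\eta_{kj}:\ \eta_{kj}\ge0,\ \sum_{j\notin J}\eta_{kj}=p_k,\ \sum_{k=1}^N\eta_{kj}=q_j\Big\}. \tag{1}$$

Here $c_{kj}=c(\omega_k,\omega_j)\ge0$ is a transportation cost with $c_{kk}=0$. The smallest error that can be achieved with $1\le n<N$ scenarios is

$$D_n^{\min}:=\min\Big\{D(J;q):\ \#J=N-n,\ q_j\ge0,\ \sum_{j\notin J}q_j=1\Big\}. \tag{2}$$

The optimal weights for fixed $J$, and a greedy choice of $J$ called forward selection, are due to [1]. Heitsch and Römisch [2] gave a fast implementation of forward selection and proved it correct ([2], Theorem 2.5). They also solved (2) exactly for certain regular binary and ternary trees ([2], Propositions 3.1 and 3.2, the *3/4-solution* and the *7/9-solution*). For metric costs, (2) is a median problem, whose connection with dominating sets and NP-hardness go back to Kariv and Hakimi [3]. We refer to [4] for worst-case bounds and approximation algorithms.

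We take the two exact solutions as the main mathematical result of [2] and give a simpler proof of them. The only earlier proofs known to us are those in [2]. There, two sets of retained scenarios are defined separately. For the binary set, a nearest retained scenario is found by examining three sign patterns and their mirror images. For the ternary set, the corresponding verification is left to analogy.

We use the same two sets and the same elementary lower bound. The new observation is that both sets are described by a single parity condition. This description yields an explicit nearest retained scenario, and one estimate replaces both verifications.

In Section 2 we prove the redistribution rule of [1] and Theorem 2.5 of [2]. These are condensed forms of known arguments, and no new idea is claimed for them. Section 3 contains the parity proof. In Section 4 we write down the resulting optimal measures for two test trees of [2]. None of the proofs relies on a cited result.

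## 2 Scenario Reduction

For a nonempty set $I\subset\{1,\dots,N\}$ of retained indices with complement $J$, put

$$r_k(I):=\min_{j\in I}c_{kj},\qquad D_J:=\sum_{k\in J}p_k\,r_k(I). \tag{3}$$

The first result, from [1], removes the weights from problem (2).

**Theorem 2.1 (redistribution).** *The minimum of $D(J;q)$ over all probability vectors $q$ on $I$ equals $D_J$. It is attained by adding each $p_k$, $k\in J$, to the probability of an index $j(k)\in\arg\min_{j\in I}c_{kj}$. Consequently, $D_n^{\min}=\min\{D_J:\#J=N-n\}$.*

**Proof:** Every $\eta$ feasible in (1) costs at least $\sum_k p_kr_k(I)$. This sum equals $D_J$, because $r_k(I)=0$ for $k\in I$. Equality holds for the plan that leaves the masses on $I$ in place and sends $p_k$ to $j(k)$ for $k\in J$. $\square$

Forward selection starts from $J^{[0]}:=\{1,\dots,N\}$ and, for $i=1,\dots,n$, chooses

$$u_i\in\arg\min_{u\in J^{[i-1]}}D_{J^{[i-1]}\setminus\{u\}},\qquad J^{[i]}:=J^{[i-1]}\setminus\{u_i\}. \tag{4}$$

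Its implementation in [2] is as follows.

**Algorithm 2.2 (fast forward selection).** For $i=1,\dots,n$ and $k,u\in J^{[i-1]}$, compute

$$c^{[i]}_{ku}:=\begin{cases}c_{ku},&i=1,\\ \min\{c^{[i-1]}_{ku},c^{[i-1]}_{ku_{i-1}}\},&i>1,\end{cases}\qquad z^{[i]}_u:=\sum_{k\in J^{[i-1]}\setminus\{u\}}p_kc^{[i]}_{ku}.$$

Choose $u_i\in J^{[i-1]}$ minimizing $z_u^{[i]}$ and set $J^{[i]}:=J^{[i-1]}\setminus\{u_i\}$. After step $n$, redistribute as in Theorem 2.1.

**Theorem 2.3.** *The indices produced by Algorithm 2.2 satisfy (4), and $z^{[i]}_{u_i}=D_{J^{[i]}}$ for $i=1,\dots,n$.*

**Proof:** We claim that $c^{[i]}_{ku}=r_k(\{u_1,\dots,u_{i-1},u\})$ for $k,u\in J^{[i-1]}$. For $i=1$ this is the definition. The induction step is the identity $\min\{r_k(A),r_k(B)\}=r_k(A\cup B)$ for $A=\{u_1,\dots,u_{i-2},u\}$ and $B=\{u_1,\dots,u_{i-1}\}$. By (3), the claim gives $z_u^{[i]}=D_{J^{[i-1]}\setminus\{u\}}$ for every $u\in J^{[i-1]}$, and both assertions follow. $\square$

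## 3 Minimal distances of scenario trees

Let $d\in\{2,3\}$ and $\delta^1,\dots,\delta^K\ge0$. The *regular* tree of degree $d$, as defined in [2], consists of the $N=d^K$ paths in $\mathbb R^{K+1}$ that start at $0$ and whose $k$-th increment is

- $-\delta^k$ or $\delta^k$ in the binary case $d=2$;
- $-\delta^k$, $0$ or $\delta^k$ in the ternary case $d=3$.

Each scenario has probability $1/N$, and the cost is $c(\omega,\tilde\omega)=\|\omega-\tilde\omega\|_\infty$.

Let $a_k$ be the gap between consecutive increments at level $k$. Thus $a_k=2\delta^k$ for $d=2$ and $a_k=\delta^k$ for $d=3$. We index the scenarios by words $w\in\{0,\dots,d-1\}^K$, so that

$$\omega_w^k=\sum_{l=1}^k\Big(w_l-\frac{d-1}{2}\Big)a_l\qquad(k=0,\dots,K). \tag{5}$$

Different words count as different scenarios, even if some $\delta^k$ vanishes.

**Theorem 3.1 (3/4- and 7/9-solution).** *Consider a regular tree of degree $d\in\{2,3\}$ with $K\ge3$. Assume that $k_0\in\arg\min_{1\le k\le K}\delta^k$ satisfies $k_0\le K-2$ and $\max\{\delta^{k_0+1},\delta^{k_0+2}\}\le2\delta^{k_0}$. Put $a:=a_{k_0}$ and $m:=\frac{d-1}{d^2}N$. Then any two scenarios have distance at least $a$, there are $N-m$ distinct pairs of scenarios at distance exactly $a$, and*

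$$D_n^{\min}=\frac{N-n}{N}\,a\qquad\text{for all integers } n \text{ with } m\le n<N. \tag{6}$$

For $d=2$ we have $a=2\delta^{k_0}$ and $m=N/4$, which gives Proposition 3.1 of [2]. For $d=3$ we have $a=\delta^{k_0}$ and $m=2N/9$, which gives Proposition 3.2.

**Proof:** If two words first differ at position $l$, then by (5) their paths differ at level $l$ by at least $a_l\ge a$. This proves the first assertion.

Call $(w_{k_0},w_{k_0+1},w_{k_0+2})$ the *block* of $w$. Call a digit of the block *isolated* if its parity differs from that of both other digits. Let

$$I_*:=\{w:\text{ the first digit of the block of }w\text{ is isolated}\}.$$

The admissible blocks are $(1,\text{even},\text{even})$ and $(\text{even},1,1)$. They make up $(d-1)^2+(d-1)=d(d-1)$ of the $d^3$ blocks, so $\#I_*=m$.

The following rule, applied to the block, turns any $w\notin I_*$ into a word $\pi(w)\in I_*$:

> *If there is an isolated digit, swap it with the first digit. Otherwise all three parities agree; then change the first digit by one, staying in $\{0,\dots,d-1\}$.*

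Digits of different parity in $\{0,1,2\}$ differ by exactly one. Hence the rule changes $w_{k_0}$ by some $\varepsilon=\pm1$, and it changes at most one further digit $w_l$, $l\in\{k_0+1,k_0+2\}$, by $-\varepsilon$. By (5), every coordinate of $\omega_{\pi(w)}-\omega_w$ is therefore

$$0,\qquad\varepsilon a\qquad\text{or}\qquad\varepsilon(a-a_l).$$

Since $0\le a_l\le2a$ and the value $\varepsilon a$ occurs at level $k_0$, we get $\|\omega_{\pi(w)}-\omega_w\|_\infty=a$. The $N-m$ pairs $\{w,\pi(w)\}$ are distinct, because $w$ is the only member of its pair outside $I_*$.

Finally, let $\#J=N-n$. Each of the $N-n$ terms of $D_J$ in (3) is at least $a/N$. If $J\cap I_*=\emptyset$, all of them equal $a/N$, because $\pi(w)$ is retained for every $w\in J$. Such a set $J$ exists whenever $n\ge m$, so (6) follows from Theorem 2.1. $\square$

The same rule works for trees with more branches.

**Corollary 3.2 (equally spaced increments).** *Let $d\ge2$ and $K\ge3$. Let $N=d^K$ equally likely scenarios be given by (5) with gaps $a_k\ge0$, and let the cost be the distance in the maximum norm. Assume that $a:=a_{k_0}=\min_ka_k$ for some $k_0\le K-2$ with $\max\{a_{k_0+1},a_{k_0+2}\}\le2a$. Then the conclusions of Theorem 3.1 hold with $m:=\lfloor d^2/4\rfloor\,N/d^2$.*

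**Proof:** Define $I_*$ by the same parity condition. There are $s=\lceil d/2\rceil$ even digits and $t=\lfloor d/2\rfloor$ odd digits. This gives $ts^2+st^2=d\lfloor d^2/4\rfloor$ admissible blocks, so $\#I_*=m$. In the rule, instead of swapping two digits of different parity, raise the smaller by one and lower the larger by one. Both stay in $\{0,\dots,d-1\}$, their parities are exchanged, and their changes are $\varepsilon$ and $-\varepsilon$. The rest of the proof is unchanged. $\square$

## 4 Numerical Examples

The word $\pi(w)$ indexes a retained scenario nearest to $\omega_w$. By Theorem 2.1, the rule therefore also gives optimal probabilities. We list them for the trees of Examples 4.1 and 4.2 in [2]. In both trees $k_0=1$, so the block consists of the first three digits.

**Example 4.1 (binary scenario tree).** Take $K=10$ and

$$(\delta^1,\dots,\delta^{10})=(0.5,\,0.6,\,0.7,\,0.9,\,1.1,\,1.3,\,1.6,\,1.9,\,2.3,\,2.7).$$

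Then $D_n^{\min}=(1024-n)/1024$ for $256\le n<1024$. An optimal measure for $n=256$ is the following.

| Retained block | Blocks sent to it | Probability of each retained scenario |
|---|---|---|
| 100 | 010, 001, 000 | 4/1024 |
| 011 | 101, 110, 111 | 4/1024 |

**Example 4.2 (ternary scenario tree).** Take $K=6$ and

$$(\delta^1,\dots,\delta^6)=(0.7,\,0.9,\,1.2,\,1.5,\,2.6,\,3.3).$$

Then $D_n^{\min}=0.7\,(729-n)/729$ for $162\le n<729$. The rule leaves a choice only for the block 111, which we send to 011. An optimal measure for $n=162$ is the following.

| Retained block | Blocks sent to it | Probability of each retained scenario |
|---|---|---|
| 100 | 010, 001, 000, 200 | 5/729 |
| 102 | 012, 201, 002, 202 | 5/729 |
| 120 | 210, 021, 020, 220 | 5/729 |
| 122 | 212, 221, 022, 222 | 5/729 |
| 011 | 101, 110, 111 | 4/729 |
| 211 | 121, 112 | 3/729 |
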